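# The Linear Model behind Portfolio Screening: A Sharp Transfer of Regression Guarantees under Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-screening portfolio selection chooses assets by regressing a constant on returns. This regression has no error term, so the theory of the linear model appears not to apply. We show that, for i.i.d. Gaussian returns, it applies up to a universal factor. Every error probability or risk of a scale-free regression method is at most $C_d$ times its value in a Gaussian linear model whose design is the return matrix and whose coefficient is the efficient portfolio. Here $d$ is the number of observations less the number of investable factors. The constant is below 1.07 for $d\ge20$ and decreases to $\sqrt{9/8}$, which is best possible. The number of assets, their covariance matrix, the sparsity and the Sharpe ratio are unrestricted. We also obtain finite-sample false discovery rate control among up to $d/2$ candidate assets, and valid same-sample $p$-values under sure screening. Approximate versions of the transfer and of the false discovery bound hold, with a perturbed response, under heavy tails and sign-symmetric volatility dynamics. These require a constant conditional efficient portfolio with a small per-period Sharpe ratio.

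Keywords: Mean–Variance Portfolio, Asset Screening, False Discovery Rate, Knockoffs, Comparison of Experiments

## 1 Introduction

The mean–variance efficient portfolio is proportional to the coefficient in a regression of a constant on excess returns. Britten-Jones (1999) used this fact for inference with few assets, and Ao, Li and Zheng (2019) added an $\ell_1$ penalty. Uematsu and Tanaka (2026) made it the basis of post-screening portfolio selection (PS²). They select assets by a Lasso of a constant on returns and then estimate the weights in low dimension.

The formulation suggests that the many tools developed for variable selection could be used to select assets. However, the guarantees for those tools assume that the response is a linear signal plus independent noise, and a constant is nothing of the kind. Uematsu and Tanaka identify this obstacle in their Section 4.1.1 and analyze the Lasso from first principles. In their Remark 3 they leave control of the false discovery rate (FDR) as an open problem. We ask the general question: how much of the theory of the linear model remains true when the response is a constant?

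### 1.1 A linear model behind the constant response

Let $R$ be a $T\times N$ matrix of i.i.d. $\mathcal N(\mu,\Sigma)$ returns, let $\iota$ be the vector of ones, and let $w=\Sigma^{-1}\mu$. A regression method sees the data through $R'R$ and $R'\iota$. Once $R'R$ is fixed, the position of $\iota$ relative to the columns of $R$ is still random. Its law depends on $(\mu,\Sigma)$ only through $w$.

Our main result is that this law is dominated pointwise by the law of the direction of
$$y=Rw+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_T),$$
for a suitable $\sigma$. The domination constant is below 1.07 when $T\ge20$. Thus a method that errs with probability at most 5% in the linear model, whatever the noise level, errs with probability at most 5.35% when it regresses a constant on returns. This holds for $N\gg T$, for factors of any strength, and for dense $w$. The method and its proof can be treated as a black box.

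### 1.2 Beyond Gaussian returns: Perturbing the response

No such inequality can hold under arbitrary heteroskedasticity. A weaker symmetry survives, however, because the signs of the return vectors follow a logistic regression with coefficient $w$. Uematsu and Tanaka perturb the constant response for numerical reasons. We show that suitably chosen perturbations also have a statistical role: they turn this logistic regression into an approximately Gaussian linear model.

### 1.3 Main contributions

- **A sharp transfer theorem.** For i.i.d. Gaussian residual returns, fixed-design guarantees for scale-free methods carry over with a factor that tends to $\sqrt{9/8}$, and this limit cannot be lowered (Theorem 1). If the Sharpe ratio is bounded and the factors are few, portfolio choice and Gaussian random-design regression are mutually contiguous in every dimension (Theorem 2).
- **Finite-sample error control.** In the same model, knockoff screening controls the FDR with no inflation among up to $d/2$ candidate assets, which may be preselected from any universe on an earlier window. Same-sample $p$-values after any screen are valid whenever the screen retains the relevant assets (Theorem 3).
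- **Heavy tails and volatility clustering.** Suppose that the conditional efficient portfolio is constant and that volatility does not respond to the signs of past returns. We prove approximate versions of the transfer and of the FDR bound. Their errors are small when the per-period return of the efficient portfolio is small (Theorem 4).

### 1.4 Related works

Fisher (1938) observed that the formal $F$-test in a regression of class labels on Gaussian measurements is exact. The portfolio counterparts are the tests of Gibbons, Ross and Shanken (1989) and Britten-Jones (1999). Läuter (1996) built exact high-dimensional tests by conditioning on the uncentered Gram matrix. These results concern null distributions of particular statistics, whereas Theorem 1 covers all statistics at all parameter values. When $N<T$, the Britten-Jones $p$-values already give FDR control through the correction of Benjamini and Yekutieli (2001), which divides the level by about $\log N$.

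In high dimensions, regressions with an artificial response have been analyzed one estimator at a time. Besides the portfolio papers above, see Mai, Zou and Yuan (2012) and Kolar and Liu (2015) on discriminant analysis. Challet, Bongiorno and Pelletier (2021) apply knockoffs in finance with an observed return as the response. Pav (2019) studies conditional inference on the single asset with the largest sample Sharpe ratio.

We borrow several ideas.

- The von Mises–Fisher law is a conditioned normal law, and its resemblance to the projected normal law is classical (Watson, 1983; Mardia and Jupp, 2000). To our knowledge, the uniform domination and its sharp constant are new.
- Comparison arguments for Riccati equations are standard for ratios of Bessel functions (Ruiz-Antolín and Segura, 2016).
- Theorem 2 uses inverse regression (Cook, 2007).
- The procedures in Theorem 3 are those of Barber and Candès (2015, 2019) and Fithian, Sun and Taylor (2014). What we add is their validity for a constant response.
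- Theorem 4 adapts the Gaussianization of binary data in Ma and Wu (2015) and the leave-one-out argument of Barber, Candès and Samworth (2020).

### 1.5 Organization

Section 2 describes the two models to be compared. Section 3 gives the procedures, Section 4 the theory, and Section 5 concludes. The paper is theoretical and contains no numerical study. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Efficient portfolio

We observe a $T\times N$ matrix $R$ of excess returns and a $T\times K$ matrix $F$ of investable factor returns. The case $K=0$ is allowed. We condition on $F$ throughout, and $\|\cdot\|$ is the Euclidean norm.

**Condition 1.** The returns satisfy
$$R=\iota\mu'+F\Gamma'+Z\Sigma^{1/2},$$
where $Z$ has i.i.d. standard normal entries and $\Sigma$ is positive definite. The matrix $(\iota,F)$ has full column rank, and $d:=T-K\ge3$.

Put
$$w=\Sigma^{-1}\mu,\qquad \theta=\mu'\Sigma^{-1}\mu,\qquad \mathcal S=\{j:w_j\ne0\}.$$
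The efficient portfolio of assets and factors holds the assets in proportion to $w$ (Uematsu and Tanaka, 2026, Proposition 2). Hence $\mathcal S$ is the set of relevant assets, and $\theta$ is the squared Sharpe ratio that they add to the factors. Non-investable factors of any strength may be present in $\Sigma$.

### 2.2 The benchmark linear model

For a $d\times N$ design $X$, the benchmark is
$$y=Xw+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d)\ \text{independent of }X. \tag{2.1}$$
A method is *scale-free* if its conclusions depend on $y$ only through $y/\|y\|$. This is the natural requirement when $\sigma$ is unknown. Examples include $t$- and $F$-tests, forward selection, and the sets selected by the square-root Lasso or by a Lasso with penalty proportional to $\|y\|$. The last of these is the screening step of PS², whose response has a fixed norm.

## 3 Methodology

Let $Q$ be a $T\times d$ matrix whose columns are a uniformly random orthonormal basis of the orthogonal complement of the columns of $F$. It is drawn independently of $R$. Define
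$$X=Q'R,\qquad h=\|Q'\iota\|^2,\qquad \omega=Q'\iota/\sqrt h. \tag{3.1}$$
The number $h\in(0,T]$ is not random, and $h=T$ when $K=0$. Regressing $\sqrt h\,\omega$ on $X$ is the same as regressing $\iota$ on $(R,F)$ with the factors unpenalized. This is a slight variant of the defactoring step of Uematsu and Tanaka.

**Proposition 1.** *Under Condition 1, the conditional density of $\omega$ given $X$, with respect to the uniform law on the unit sphere, is proportional to $\exp(\sqrt h\,\omega'Xw)$.*

This is a von Mises–Fisher law. It involves neither $\Sigma$ nor $\Gamma$, even when $N>T$.

### 3.1 Screening with any regression method

**Procedure 1.**

- Step 1. Form $(X,\omega)$ as in (3.1).
- Step 2. Apply a variable selection method to the design $X$ and the response $\omega$, without centering or an intercept.
- Step 3. Estimate the weights of the selected assets and the factors, as in PS².

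**Remark 1.** The statistics $X'X$ and $X'\omega$ do not depend on the draw of $Q$. For methods that use only these statistics, the rotation is merely a device for the analysis. In particular, when $K=0$ our results apply to the Lasso of a constant on returns with no modification.

### 3.2 Screening with knockoffs

**Procedure 2.** Fix a level $q\in(0,1)$.

- Step 1. Choose a candidate set $S$ with $2|S|\le d$, independently of the sample. One may take all assets if $2N\le d$, or run any screen on an earlier window.
- Step 2. From $X_S$ alone, construct $\widetilde X$ with $\widetilde X'\widetilde X=X_S'X_S$ and $X_S'\widetilde X=X_S'X_S-\Xi$, where $\Xi$ is diagonal and positive definite (Barber and Candès, 2015).
- Step 3. Compute statistics $W_j$, $j\in S$, from the Gram matrix of $(X_S,\widetilde X,\omega)$. Exchanging column $j$ with its knockoff must reverse the sign of $W_j$ and change nothing else. An example is the difference between their absolute Lasso coefficients.
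- Step 4. Select $\widehat S=\{j:W_j\ge\lambda\}$, where $\lambda$ is the smallest nonzero $x\in\{|W_j|\}$ such that
$$1+\#\{j:W_j\le-x\}\le q\,\#\{j:W_j\ge x\}.$$
If there is no such $x$, set $\lambda=\infty$.

## 4 Statistical Theory

### 4.1 Transfer of fixed-design guarantees

Define
$$C_d=\frac1{\sqrt2}\Big(\frac32-\frac1d\Big)^{d/(d-2)}.$$
This sequence decreases to $\sqrt{9/8}\approx1.0607$. It satisfies $C_3<1.13$ and $C_{20}<1.07$.

**Theorem 1 (sharp transfer).** *Suppose that Condition 1 holds.*

*(a) There is a noise level $\sigma_X>0$, determined by $\|Xw\|$, $h$ and $d$, with the following property. If $y$ follows (2.1) with $\sigma=\sigma_X$, then every measurable $\mathcal L\ge0$ satisfies*
$$\mathbb E\big[\mathcal L(X,\omega)\mid X\big]\le C_d\,\mathbb E\big[\mathcal L(X,y/\|y\|)\mid X\big]. \tag{4.1}$$
*The constant may be replaced by $\exp\{h\|Xw\|^2/(4(d-1)^2)\}$. The noise level satisfies*
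$$d-1<h\sigma_X^2-\|Xw\|^2/\sigma_X^2<d. \tag{4.2}$$

*(b) Let $K=0$, $\theta=1$ and $C<\sqrt{9/8}$. For every sufficiently large $T$ there are a number $\alpha>0$ and a set $E$ with the following properties. In model (2.1), $\mathbb P\{(X,y/\|y\|)\in E\}\le\alpha$ for every fixed design and every $\sigma>0$. Under Condition 1, $\mathbb P\{(X,\omega)\in E\}>C\alpha$.*

The loss $\mathcal L$ may depend on the true parameters. It can be the indicator that a relevant asset is missed, the false discovery proportion, or the shortfall in the out-of-sample Sharpe ratio. Because (4.1) is multiplicative, it preserves rates of convergence and exponentially small probabilities. It also bounds the total variation distance between the two laws by $1-1/C_d$.

The investor does not need to know $\sigma_X$. If a scale-free method has error rate at most $\alpha$ for every noise level in (2.1), then running it at level $\alpha/C_d$ gives error rate at most $\alpha$ in the market. For example, when $N<d$ this covers the calibrated step-up procedures of Fithian and Lei (2022), whenever they control the FDR in (2.1).

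To interpret the noise level, take $K=0$ and $T$ large. Then $\|Xw\|^2/T\approx\theta(1+\theta)$, so (4.2) gives $\sigma_X^2\approx1+\theta$. Factor strength plays no part in it. The alternative constant is about $\exp\{\theta(1+\theta)/4\}$, which is 1.005 for weekly data and an annual Sharpe ratio of one.

**Remark 2.** The proof of part (a) never uses the fact that $\iota$ is constant. If we replace $\iota$ by a vector of class labels and let $F$ be a column of ones, we obtain the same result for two-class Gaussian discriminant analysis. This also applies to Theorems 2 and 3.

### 4.2 Equivalence with random-design regression

Much of the theory for $N\gg T$, including phase transitions and lower bounds, is stated for Gaussian random designs. Let $P$ be the law of $(X,\omega)$ under Condition 1, and put $\tau=\sqrt h/\mathbb E\chi_d$. Let $P^{\rm reg}$ be the law of $(X,y/\|y\|)$ in (2.1) when the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma+\tau^2\mu\mu')$ and $\sigma^2=\tau^{-2}+\theta$. When $K=0$ we have $\tau^2=1+O(1/T)$.

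**Theorem 2 (random designs).** *Under Condition 1, with $\vartheta=\theta h/(4d-2)$,*
$$P\le e^{\vartheta}P^{\rm reg}\qquad\text{and}\qquad \mathrm{KL}(P^{\rm reg}\,\|\,P)\le\vartheta .$$
*Consequently, along any sequence with $\theta T/d$ bounded, events have probability tending to one under $P$ if and only if they do so under $P^{\rm reg}$.*

There is no restriction on $N$. A scale-free statistic that converges in probability in one model therefore has the same limit in the other. Thus sharp thresholds and negative results transfer, as well as upper bounds.

### 4.3 Finite-sample error control

For a candidate set $S$, let $w^S=\Sigma_{SS}^{-1}\mu_S$ be the efficient portfolio of those assets. It equals $w_S$ when $\mathcal S\subseteq S$.

We also consider inference after an arbitrary screen $\widehat S(X,\omega)$ that uses the same sample and keeps fewer than $d$ assets. For $j\in\widehat S$, let $\mathsf P$ be the projection on the span of $\{X_k:k\in\widehat S\setminus\{j\}\}$. Let $\omega^*$ be uniform among the unit vectors with $\mathsf P\omega^*=\mathsf P\omega$, and define
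$$p_j=\mathbb P^*\Big(|X_j'(I-\mathsf P)\omega^*|\ge|X_j'(I-\mathsf P)\omega|\ \Big|\ \widehat S(X,\omega^*)=\widehat S(X,\omega)\Big).$$
Set $p_j=1$ if the conditioning event is null. No unknown parameter enters this definition.

**Theorem 3 (false discoveries and post-screening inference).** *Suppose that Condition 1 holds.*

*(a) Procedure 2 satisfies*
$$\mathbb E\left[\frac{\#\{j\in\widehat S:w_j^S=0\}}{|\widehat S|\vee1}\ \middle|\ S\right]\le q .$$
*Hence its FDR relative to $\mathcal S$ is at most $q+\mathbb P(\mathcal S\not\subseteq S)$. It is at most $q$ when $2N\le d$ and all assets are candidates.*

*(b) For an arbitrary same-sample screen as above, let $S\supseteq\mathcal S$ be any set selected with positive probability, and let $j\in S\setminus\mathcal S$. Then $\mathbb P(p_j\le\alpha\mid\widehat S=S)\le\alpha$ for all $\alpha\in(0,1)$.*

Part (a) answers the FDR question of Uematsu and Tanaka for Gaussian returns. Its first inequality requires no sparsity, minimum signal or eigenvalue condition. Theorem 1 supplies the power guarantee: the expected number of missed assets among the candidates is at most $C_d$ times its value in the linear model with design $X_S$ and coefficient $w^S$.

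### 4.4 Heavy tails and volatility dynamics

We now take $K=0$, so any investable factors are listed among the assets. Write $r_t'$ for the rows of $R$.

**Condition 2.** The matrix $R$ has a density of the form $\exp(\iota'Rw)\,p_0(R)$, where $p_0$ is unchanged when any row of $R$ changes sign.

For example, suppose that $r_t\sim\mathcal N(\Sigma_tw,\Sigma_t)$ given the past returns and the path of an exogenous state. Let $\Sigma_t$ be any positive definite function of that state and of the outer products $r_ur_u'$, $u<t$. Then Condition 2 holds, and $w$ is the conditional efficient portfolio at every date. This allows heavy tails, stochastic volatility, symmetric GARCH recursions and structural breaks. It excludes leverage effects.

Theorem 1 fails in this class. If $N=1$, $w=0$ and one date carries nearly all the variance, the cosine between $R$ and $\iota$ concentrates at $\pm T^{-1/2}$. We therefore perturb the response.

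Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi$ be odd with $|\psi|\le1$. Draw $z_t$ i.i.d. with density $\varphi(1+\psi)$, and draw independent uniform signs $\xi_t$. Let $X$ have rows $\xi_tr_t'$, and put $y_t=\xi_tz_t$. Since $(X,y)$ and $(R,z)$ have the same Gram matrix, this amounts to regressing $z$ on returns. Write $\eta_t=w'r_t$.

**Theorem 4 (perturbed response).** *Suppose that Condition 2 holds.*

*(a) Let $0<b\le1$, and let $\psi(x)$ be $bx$ clipped to $[-1/2,1/2]$. For every $N$, the law of $(X,y)$ is within total variation distance*
$$4b\Big(\sum_t\mathbb E\eta_t^4+e^{-1/(8b^2)}\sum_t\mathbb E\eta_t^2\Big)^{1/2}$$
*of the model with the same design and $y\mid X\sim\mathcal N(bXw,I_T)$.*

*(b) Let $2N\le T$ and $\psi=2\Phi-1$, so that $z_t$ is the maximum of two independent standard normals. Apply Steps 2–4 of Procedure 2 to $(X,y)$ with all assets as candidates. There is an absolute constant $C$ such that, for all $\bar\eta\in(0,1/2]$ and $\Delta,\delta\in(0,1]$, with $L=\log(4N/\delta)$,*
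$$\mathrm{FDR}\le q\,e^{C(\bar\eta L+\Delta\sqrt L)}+\delta+\mathbb P\Big(\max_t|\eta_t|>\bar\eta\ \text{ or }\ \sum_t\eta_t^6>\Delta^2\Big).$$

The returns enter both bounds only through the scalar series $\eta_t$. In the example above, its conditional standard deviation is the per-period Sharpe ratio, which shrinks as the sampling frequency rises.

For part (a), put $V=\sum_t\mathbb E\eta_t^2$ and suppose that $\sum_t\mathbb E\eta_t^4=O(V^2/T)$. If $1\ll V\ll\sqrt T$, the choice $b^{-2}=16\log V$ makes the error vanish, at a logarithmic cost in signal-to-noise ratio.

In part (b), the proof gives $\mathbb E[y\mid X]=\tanh(Xw)/\sqrt\pi$, so a small signal is reduced only by a constant factor. The FDR is at most $q+o(1)$ whenever $\max_t|\eta_t|=O_p(T^{-1/6-\epsilon})$ for some $\epsilon>0$.

## 5 Conclusion

Under Gaussian returns, the regression of a constant on returns inherits the scale-free theory of the linear model in every dimension. The cost is an explicit factor whose optimal limit is $\sqrt{9/8}$. Knockoff screening and selective $p$-values carry over with no cost at all.

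Two limitations remain. When $N>d/2$, Procedure 2 controls the FDR relative to the full efficient portfolio only up to the probability that preselection misses a relevant asset. Outside the Gaussian model our bounds are approximate, and they do not cover leverage effects or all the sub-Gaussian returns allowed by Uematsu and Tanaka.

---

# Supplementary Material

## A Proofs of the Theoretical Results

### A.1 Proof of Proposition 1

The vector $\omega$ is uniform on the sphere, and $Q'Z$ is a standard Gaussian matrix independent of $Q$. Since $Q'F=0$,
$$X=\sqrt h\,\omega\mu'+Q'Z\,\Sigma^{1/2}. \tag{A.1}$$
The joint density of $(X,\omega)$ is therefore proportional to
$$\exp\big\{-\tfrac12\operatorname{tr}(X\Sigma^{-1}X')+\sqrt h\,\omega'Xw-\tfrac12h\theta\big\}.$$
Only the middle term depends on $\omega$. ∎

### A.2 Proof of Theorem 1

Let $U$ be the first coordinate of a uniform unit vector in $\mathbb R^d$. Define
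$$M(\kappa)=\log\mathbb Ee^{\kappa U},\qquad \Lambda(x)=\log\mathbb Ee^{x\chi_d}.$$

Fix $X$. If $Xw=0$, both laws in (4.1) are uniform, and we take $\sigma_X=\mathbb E\chi_d/\sqrt h$. Otherwise put $\kappa=\sqrt h\|Xw\|$, and let $\zeta=\omega'Xw/\|Xw\|$ denote the cosine with $Xw$.

By Proposition 1, $\omega$ has density $f_\kappa(\zeta)=\exp\{\kappa\zeta-M(\kappa)\}$ with respect to the uniform law. In (2.1), put $a=\|Xw\|/\sigma$. Integrating the Gaussian likelihood ratio over the radius shows that $y/\|y\|$ has density
$$g_a(\zeta)=\exp\{\Lambda(a\zeta)-a^2/2\}.$$

*Step 1: the two upper envelopes.* For $c\in[0,1)$, write $s=c^2$. By Lemma 1 there is a unique $x\ge0$ with $x/\Lambda'(x)=s$, and it depends smoothly on $s$. Put $\rho=\Lambda'(x)$, $v=\Lambda''(x)$ and
$$a(c)=c\rho,\qquad H(c)=\log g_{a(c)}(c).$$
Note that $a(c)\,c=x$. The map $a\mapsto\log g_a(c)$ is stationary at $a(c)$. It is concave on $[0,\infty)$, because $\Lambda''<1$ there. Hence
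$$e^{H(c)}=\max_{a\ge0}g_a(c),\qquad H(0)=0,\qquad H'(c)=a(c)\rho=c\rho^2=\frac{c(d-v)}{1-s}. \tag{A.2}$$
The last equality uses Lemma 1.

For the other family, put $M^*(c)=\max_\kappa\log f_\kappa(c)$. Then $M^*(0)=0$, and the derivative of $M^*$ is the inverse function of $M'$. In the notation of Lemma 2, this derivative is $c(d-u)/(1-s)$. Regarding $u$ and $v$ as functions of $s$, we obtain
$$D(c):=M^*(c)-H(c)=\frac12\int_0^{c^2}\Big(\frac{1-u}{1-s}-\frac{1-v}{1-s}\Big)\,ds .$$
With $\gamma=(d-2)/(d+2)$, Lemmas 1 and 2 give
$$D(c)\le\frac12\int_0^{c^2}\Big(\frac1{1+\gamma s}-\frac1{2-s}\Big)\,ds \tag{A.3}$$
and
$$D(c)\ge\frac12\log(1+c^2)+\frac{d-1}{2(d-2)}\log\Big(1-\frac{c^2}2\Big). \tag{A.4}$$

The integrand in (A.3) decreases from $1/2$ and vanishes at $s_*=1/(1+\gamma)$. At that point $1+\gamma s_*=2-s_*=3/2-1/d$. Therefore $D(c)\le c^2/4$, and also
$$D(c)\le\frac12\Big\{\Big(1+\frac1\gamma\Big)\log\Big(\frac32-\frac1d\Big)-\log2\Big\}=\log C_d .$$
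The integrand is decreasing in $d$, so $C_d$ is decreasing as well.

*Step 2: part (a).* By (A.2), $H'$ increases continuously from $0$ to $\infty$. Choose $c$ with $H'(c)=\kappa$, and set $\sigma_X=\rho/\sqrt h$. Then $\|Xw\|/\sigma_X=\kappa/\rho=a(c)$.

The function $\log g_{a(c)}$ is convex, and its slope at $c$ is $a(c)\rho=\kappa$. For every $\zeta\in[-1,1]$ it follows that
$$\log g_{a(c)}(\zeta)\ge H(c)+\kappa(\zeta-c).$$
On the other hand,
$$\log f_\kappa(\zeta)=\log f_\kappa(c)+\kappa(\zeta-c)\le M^*(c)+\kappa(\zeta-c).$$
Thus $f_\kappa\le e^{D(c)}g_{a(c)}$ everywhere, which proves (4.1).

Next,
$$h\sigma_X^2-\|Xw\|^2/\sigma_X^2=\rho^2(1-s)=d-v\in(d-1,d),$$
which is (4.2). In particular $c=\kappa/\rho^2\le\kappa/(d-1)$. The bound $D(c)\le c^2/4$ now gives the alternative constant.

*Step 3: part (b).* When $Xw\ne0$, let $c_X=M'(\kappa)\in(0,1)$, so that $f_\kappa(c_X)=e^{M^*(c_X)}$. Define
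$$E_\alpha=\{c_X\le\zeta\le c_X+\epsilon\}.$$
Here $\epsilon$ is the largest number in $[0,(1-c_X)/2]$ for which the integral of $e^{H(\zeta)}$ over this zone, under the uniform law, is at most $\alpha$. Take the zone to be empty when $Xw=0$.

By (A.2), $E_\alpha$ has probability at most $\alpha$ in model (2.1) for every $X$ and $\sigma$. As $\alpha\downarrow0$, the zone shrinks to $c_X$ and the integral equals $\alpha$. Continuity then gives $\mathbb P(E_\alpha\mid X)/\alpha\to e^{D(c_X)}$ in the market. By Fatou's lemma,
$$\liminf_{\alpha\downarrow0}\mathbb P(E_\alpha)/\alpha\ge\mathbb Ee^{D(c_X)}.$$

With $K=0$ and $\theta=1$, the variables $w'r_t$ are i.i.d. $\mathcal N(1,1)$. Hence $\kappa/T\to\sqrt2$ in probability. Lemma 2 gives $\kappa=c_X(T-u)/(1-c_X^2)$ with $0\le u\le1$, so $c_X^2\to1/2$ in probability. By (A.4),
$$\liminf_{T\to\infty}\mathbb Ee^{D(c_X)}\ge\Big(\frac32\cdot\frac34\Big)^{1/2}=\sqrt{9/8}.$$
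Taking $T$ large and then $\alpha$ small completes the proof. ∎

### A.3 Proof of Theorem 2

Let $y_0\sim\mathcal N(0,\tau^2I_d)$ and $X=y_0\mu'+Z_0\Sigma^{1/2}$, where $Z_0$ is an independent standard Gaussian matrix. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma+\tau^2\mu\mu')$. Completing the square gives $y_0\mid X\sim\mathcal N(Xw/\sigma^2,I_d/\sigma^2)$. Thus $y=\sigma^2y_0$ satisfies (2.1).

Let $P_r$ be the law of $(r\omega\mu'+Z_0\Sigma^{1/2},\omega)$ with $\omega$ uniform. Then $P=P_{\sqrt h}$ by (A.1). Moreover, $P^{\rm reg}$ is the mixture of the $P_r$ over $r=\varrho:=\|y_0\|$. We have $\mathbb E\varrho=\sqrt h$. Since $\operatorname{Var}\chi_d<1/2$ by Lemma 1, we also have $\operatorname{Var}\varrho<h/(2d-1)$.

By Jensen's inequality,
$$\frac{dP^{\rm reg}}{dP}=\mathbb E_\varrho\exp\Big\{(\varrho-\sqrt h)\,\omega'Xw-\frac\theta2(\varrho^2-h)\Big\}\ge e^{-\theta\operatorname{Var}(\varrho)/2}\ge e^{-\vartheta}.$$
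Since $\mathrm{KL}(P_r\,\|\,P)=\theta(r-\sqrt h)^2/2$, convexity gives the second inequality of the theorem.

That inequality implies $P^{\rm reg}(E)\le(\vartheta+\log2)/\log(1/P(E))$ for every event $E$. Together with $P(E)\le e^\vartheta P^{\rm reg}(E)$, this proves the last assertion. ∎

### A.4 Proof of Theorem 3

(a) Condition on $S$. The assets in $S$ satisfy Condition 1 with efficient portfolio $w^S$. Given $(X_S,\widetilde X)$, Proposition 1 shows that $\omega$ has density proportional to $\exp(\sqrt h\,\omega'X_Sw^S)$.

If $w^S_j=0$, the reflection $\Pi_j$ of Lemma 3 fixes $X_Sw^S$, and so it preserves this density. Lemma 3 with $\epsilon=0$ gives the displayed bound. The remaining claims follow because $w^S=w_S$ when $\mathcal S\subseteq S$.

(b) Let $\mathsf P$ be the projection on the span of $\{X_k:k\in S\setminus\{j\}\}$. This span contains $Xw$, so the density in Proposition 1 depends on $\omega$ only through $\mathsf P\omega$. Given $(X,\mathsf P\omega)$, the vector $\omega$ is therefore uniform among the unit vectors with that projection.

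After conditioning further on $\widehat S=S$, the law of $\omega$ is the one used to define $p_j$. Thus $p_j$ is the upper tail probability of a statistic under its own conditional law, and the claim follows. ∎

### A.5 Proof of Theorem 4

By Condition 2, the joint density of $(X,\xi)$ is $2^{-T}p_0(X)\exp(\xi'Xw)$. Put $\nu=Xw$, so that $|\nu_t|=|\eta_t|$. Given $X$, the signs $\xi_t$ are independent with means $m_t=\tanh\nu_t$. Hence the $y_t$ are conditionally independent with densities $\varphi(1+m_t\psi)$.

(a) Fix $t$ and put $a=b\nu_t$. Let $\mathsf h_t^2$ be the squared $L^2$ distance between the square roots of the densities $\varphi(1+m_t\psi)$ and $\varphi(\cdot-a)$. Since $1+m_t\psi\ge1/2$,
$$\mathsf h_t^2\le2\int\big(e^{ax-a^2/2}-1-m_t\psi(x)\big)^2\varphi(x)\,dx .$$

Suppose that $|a|\le1$. The function in parentheses is the sum of three terms, whose $L^2(\varphi)$ norms we bound separately.

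- The term $e^{ax-a^2/2}-1-ax$ has norm $(e^{a^2}-1-a^2)^{1/2}\le a^2\le b\nu_t^2$.
- The term $b(\nu_t-m_t)x$ has norm at most $b\min\{|\nu_t|,|\nu_t|^3/3\}\le b\nu_t^2$.
- The term $m_t(bx-\psi(x))$ has norm at most $b|\nu_t|e^{-1/(16b^2)}$, because $\int(|x|-l)_+^2\varphi(x)\,dx\le e^{-l^2/2}$ for $l\ge0$.

It follows that
$$\mathsf h_t^2\le16b^2\big(\nu_t^4+e^{-1/(8b^2)}\nu_t^2\big).$$
This also holds when $|a|>1$, since the right side then exceeds 2.

The total variation distance between the conditional product laws is at most $(\sum_t\mathsf h_t^2)^{1/2}$. Averaging over $X$ and applying Jensen's inequality proves (a).

(b) Condition on $(X,\widetilde X)$, and suppose that $\max_t|\nu_t|\le\bar\eta$ and $\sum_t\nu_t^6\le\Delta^2$. With respect to the standard Gaussian law, $y$ has log-density $\sum_tG_t(y_t)$, where $G_t=\log(1+m_t\psi)$.

Since $|m_t|\le\bar\eta\le1/2$, $|\psi'|\le0.8$ and $|\psi''|\le0.5$, we have $|G_t'|\le2\bar\eta$ and $|G_t''|\le3\bar\eta$. Gaussian integration by parts gives
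$$\mathbb Ey_t=\mathbb EG_t'(y_t)=m_t\int\psi'\varphi=m_t/\sqrt\pi .$$

Suppose that $w_j=0$, and let $n=n_j$ be the unit vector of Lemma 3. Then $n'\nu=0$, so $|n'm|\le\|m-\nu\|\le\Delta/3$. The $y_t$ are independent and uniformly sub-Gaussian, since their densities are at most $2\varphi$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, simultaneously for all such $j$,
$$|n'y|\le C_1\sqrt L,\qquad \Big|\sum_tn_tG_t'(y_t)\Big|\le\Delta+C_1\bar\eta\sqrt L,$$
where $C_1$ is an absolute constant.

We have $\Pi_jy=y-2(n'y)n$ and $\|n\|=1$. On the event above, Taylor's theorem therefore bounds the log-likelihood ratio of Lemma 3 by
$$|\ell_j|\le2|n'y|\,\Big|\sum_tn_tG_t'(y_t)\Big|+6\bar\eta\,(n'y)^2\le C(\Delta\sqrt L+\bar\eta L).$$
Now apply Lemma 3. For the remaining designs $X$, bound the false discovery proportion by one. ∎

## B Lemmas and the Proofs

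**Lemma 1.** *Let $d\ge3$. For $x\ge0$, put $\rho=\Lambda'(x)$, $v=\Lambda''(x)$ and $s=x/\rho$. Then $v(0)<1/2$ and $0<v<1$. The map $x\mapsto s$ has a positive derivative and sends $[0,\infty)$ onto $[0,1)$. Moreover,*
$$\rho^2(1-s)=d-v,\qquad \frac1{2-s}\le\frac{1-v}{1-s}\le\frac{d-1}{d-2}\cdot\frac1{2-s}.$$

*Proof.* The numbers $\rho$ and $v$ are the mean and variance of the density proportional to $e^{-V(r)}$ on $(0,\infty)$, where
$$V(r)=r^2/2-xr-(d-1)\log r .$$
The identity $\mathbb Eg'(r)=\mathbb E[g(r)V'(r)]$ holds for $g=1$, $r$ and $1/r$, because the boundary terms vanish when $d\ge3$. It gives
$$\rho-x=(d-1)\mathbb Er^{-1},\qquad v=d+x\rho-\rho^2,\qquad (d-2)\mathbb Er^{-2}=1-x\,\mathbb Er^{-1}.$$
The first equation shows that $s<1$. The second is the stated identity. The third and Jensen's inequality give $(d-2)\mathbb Er^{-2}\le1-s$.

*Upper bound on $(1-v)/(1-s)$.* The same integrations by parts give $\mathbb E[(r-\rho)V']=1$ and
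$$\mathbb E(V')^2=\mathbb EV''=1+(d-1)\mathbb Er^{-2}\le1+l,\qquad l:=\frac{d-1}{d-2}(1-s).$$
By the Cauchy–Schwarz inequality, $v\ge1/(1+l)$. Hence $1-v\le l/(1+l)\le l/(2-s)$.

*The value at zero.* Put $a_d=(\mathbb E\chi_d)^2/(d-1/2)$. Since $\mathbb E\chi_{d+2}=(1+1/d)\,\mathbb E\chi_d$,
$$\frac{a_{d+2}}{a_d}=\frac{d^3+\frac32d^2-\frac12}{d^3+\frac32d^2}<1 .$$
As $a_d\to1$, we obtain $a_d>1$. This is equivalent to $v(0)<1/2$.

*Lower bound on $(1-v)/(1-s)$.* Differentiating $v=d+x\rho-\rho^2$ twice in $x$ gives
$$v'=\rho\{1-(2-s)v\},\qquad v''=2v(1-v)-(2\rho-x)v'.$$
In particular $v'(0)>0$. At a first zero of $v'$ we would have $v=1/(2-s)<1$, and hence $v''>0$. This is impossible at a first zero. Thus $v<1/(2-s)<1$ for all $x\ge0$, which gives the lower bound.

Finally, $s'=(1-sv)/\rho>0$ and $1-s\le d/x^2$. These facts give the claim about $x\mapsto s$. ∎

**Lemma 2.** *Let $d\ge3$ and $\gamma=(d-2)/(d+2)$. Write the inverse of $M'$ on $[0,1)$ as $k(c)=c\,\{d-u(s)\}/(1-s)$, where $s=c^2$. Then $0\le u<1$ and*
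$$\frac1{1+s}\le\frac{1-u}{1-s}\le\frac1{1+\gamma s}.$$

*Proof.* The function $A=M'$ is odd and analytic. It satisfies $A'>0$, $A'(0)=1/d$ and $A(\infty)=1$. Hence $u$ is analytic on $[0,1)$, with $u(0)=0$.

For uniform $\omega$, the radial function $x\mapsto\mathbb Ee^{x'\omega}$ on $\mathbb R^d$ equals its own Laplacian. This gives the Riccati equation
$$A'=1-A^2-(d-1)A/\kappa .$$
Evaluating it at $\kappa=k(c)$ yields $1-u=k/(ck')>0$. Logarithmic differentiation of the formula for $k$ then gives
$$\frac{2s\,u'(s)}{d-u}=\frac{1+s}{1-s}-\frac1{1-u}. \tag{B.1}$$
Letting $s\to0$ shows that $u'(0)=2d/(d+2)=1+\gamma$.

We compare $u$ with $u_\beta(s)=\beta s/\{1+(\beta-1)s\}$ for $1\le\beta\le2$. These functions satisfy
$$\frac{1-u_\beta}{1-s}=\frac1{1+(\beta-1)s},\qquad 0<u_\beta'\le\beta,\qquad u_\beta\le\beta s\le ds .$$
At any point $s\in(0,1)$ where $u=u_\beta$, equation (B.1) becomes
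$$u'=\frac{(d-u_\beta)(2-\beta)}{2(1-s)}. \tag{B.2}$$

First let $1\le\beta<1+\gamma$. Then $u>u_\beta$ for small $s>0$. At a first contact we would have $u'\le u_\beta'\le\beta$. But (B.2) gives $u'\ge d(2-\beta)/2>\beta$, so there is no contact. Letting $\beta\uparrow1+\gamma$ gives $u\ge u_{1+\gamma}\ge0$.

Next let $\beta=2$. Then $u<u_2$ for small $s>0$. At a first contact we would have $u'\ge u_2'>0$, whereas (B.2) gives $u'=0$. Hence $u\le u_2$. The two comparisons are the stated inequalities. ∎

The last lemma is a fixed-design form of the argument of Barber, Candès and Samworth (2020). We include its proof for completeness.

**Lemma 3.** *Fix $X_S$ and $\widetilde X$ as in Procedure 2. Put $n_j=(X_j-\widetilde X_j)/\|X_j-\widetilde X_j\|$ and $\Pi_j=I-2n_jn_j'$. Then $n_j'X_k=0$ for $k\in S\setminus\{j\}$.*

*Suppose that the response $y$ has a positive density $p$ with respect to an orthogonally invariant measure, and put $\ell_j=\log\{p(y)/p(\Pi_jy)\}$. For every $J_0\subseteq S$ and $\epsilon\ge0$,*
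$$\mathbb E\frac{|\widehat S\cap J_0|}{|\widehat S|\vee1}\le qe^\epsilon+\mathbb P\Big(\max_{j\in J_0}\ell_j>\epsilon\Big).$$

*Proof.* The Gram identities show that $n_j$ is orthogonal to $X_j+\widetilde X_j$, and to $X_k$ and $\widetilde X_k$ for $k\ne j$. Thus $\Pi_j$ exchanges $X_j$ with $\widetilde X_j$ and fixes the other columns. Replacing $y$ by $\Pi_jy$ therefore reverses the sign of $W_j$ only.

Let $\lambda_j$ be the threshold computed with $|W_j|$ in place of $W_j$, and put
$$B_j=1+\#\{k\ne j:W_k\le-\lambda_j\}.$$
Both $\lambda_j$ and $B_j$ are invariant under $\Pi_j$. If $j\in\widehat S$, then $\lambda_j=\lambda$ and $1/|\widehat S|\le q/B_j$. The change of variables $y\mapsto\Pi_jy$ gives
$$\mathbb E\frac{1\{j\in\widehat S,\ \ell_j\le\epsilon\}}{|\widehat S|\vee1}\le q\,\mathbb E\frac{1\{W_j\ge\lambda_j,\ \ell_j\le\epsilon\}}{B_j}\le qe^\epsilon\,\mathbb E\frac{1\{W_j\le-\lambda_j\}}{B_j}.$$

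Let $J=\{j:W_j\le-\lambda_j\}$, and take $j,k\in J$ with $\lambda_j\le\lambda_k$. Both $W_j$ and $W_k$ are at most $-\lambda_j$, so reversing either one gives the same counts at the level $\lambda_j$. Hence $\lambda_k\le\lambda_j$.

All the thresholds indexed by $J$ therefore coincide. It follows that $B_j\ge|J|$ for $j\in J$, and so $\sum_{j\in J}1/B_j\le1$. Sum the display over $j\in J_0$, and bound the false discovery proportion by one when some $\ell_j$ with $j\in J_0$ exceeds $\epsilon$. This proves the lemma. ∎
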